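\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\mto}{\rightrightarrows}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\ip[2]{(}{)}{#1,#2}

\title{Generalized equations and quasi-variational inequalities via the
residual: a short proof of existence and differentiability}
\author{Claude}
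\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of G.~Wachsmuth states that the solution of a strongly monotone
generalized equation in a Hilbert space is directionally differentiable
with respect to a parameter whenever the single-valued part and the
resolvent of the set-valued part are. We give a short proof which covers
this theorem and its extension to quasi-generalized equations at once.
The proof shows, by Banach's fixed-point theorem, that a point with a small
residual is close to a solution. Applied to the difference quotients of the
data and to their limits, this one statement solves the linearized problem,
solves the perturbed problems and yields the derivative.
\end{abstract}

\noindent\textbf{Keywords}\quad generalized equation, quasi-variational
inequality, directional differentiability, resolvent, natural residual

\smallskip
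\noindent\textbf{MSC (2020)}\quad 49J53, 47J22, 49J50

\section{Introduction}

This note is about the dependence on $u$ of the solution $y$ of the
generalized equation
\begin{equation}\label{eq:ge}
  0 \in A(y,u) + B(y,u)
\end{equation}
and of the quasi-generalized equation
\begin{equation}\label{eq:qge}
  0 \in A(y,u) + B(y-\Phi(y,u),u).
\end{equation}
The unknown belongs to a Hilbert space $Y$ and the parameter to a Banach
space $U$. With respect to $y$, the map $A$ is strongly monotone and
Lipschitz near a reference solution, $B$ is maximally monotone, and $\Phi$
has a small Lipschitz constant. If $B$ is a normal cone map, these problems
are variational and quasi-variational inequalities (QVIs), respectively.

Wachsmuth \cite[Theorem~12]{W22} proved that the local solution map of
\eqref{eq:ge} inherits directional differentiability from $A$ and from the
resolvent $J_B$, and he extended this to \eqref{eq:qge} in
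\cite[Section~4]{W22}. Our aim is a simpler proof of both results, with no
additional hypotheses.

We briefly review what is known. The directional differentiability of
projections onto polyhedric sets is due to Mignot \cite{Mignot} and Haraux
\cite{Haraux}. Subdifferentials were treated by Do \cite{Do} and nonlinear
operators $A$ by Levy \cite{Levy}. Adly and Rockafellar \cite{AR} obtained
the result for \eqref{eq:ge} under global assumptions on $A$, using the
calculus of proto-derivatives. For QVIs, the predecessors of \cite{W22} are
\cite{AHR,W20}. Among later works, the implicit function theorems in
\cite{BPS,SHN} are finite-dimensional, and the theorem on nonexpansive
fixed-point equations in \cite{BCh} takes the existence and the calmness of
a solution map as hypotheses. For the statements considered here, the
simplest earlier proofs that we know of are those in \cite{W22}.

There, the perturbed problems are solved by the forward-backward iteration.
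This requires a small step size $\rho$, so a result of Attouch is used to
pass from $J_B$ to $J_{\rho B}$. The linearized problem is solved
separately, by showing that the derivative of $J_B$ is the resolvent of a
maximally monotone operator and invoking the existence theory for such
operators. Finally, a sequence of approximate solutions is constructed.
Equation \eqref{eq:qge} needs a further layer. One either inverts
$\id-\Phi(\cdot,u)$, differentiates the inverse and proves a chain rule, or
one differentiates every step of an outer iteration and interchanges two
limits.

The present proof differs in the following points.
\begin{enumerate}[label=(\roman*)]
\item
  The operator $B$ enters only through $J_B$, in the residual
  $y-J_B(y-A(y,u),u)$. No other resolvent occurs, and no result on the
  convergence of monotone operators is needed.
\item
  Our solvability result, Proposition~\ref{prop:solve}, assumes only
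  inequalities which survive rescaling and pointwise limits. It therefore
  applies to the perturbed and to the linearized problems alike, and its
  error bound gives the convergence of the difference quotients.
\item
  Equation \eqref{eq:qge} is covered by the same argument. The smallness of
  $\Phi$ is used only to verify these inequalities.
\end{enumerate}

The tools have a history. Lemma~\ref{lem:balls} is Zarantonello's
contraction argument \cite{Zar} with the identity replaced by another map,
as in Campanato's theory of near operators \cite{Cam,Tar}. Its hypothesis
is known as strong monotonicity of a pair, see \cite{LDT} and the
references therein. Error bounds in terms of the residual go back to Pang
\cite{Pang}. The pairing of the residual with the auxiliary map $E$ in
Proposition~\ref{prop:solve} underlies He's implicit method for general
variational inequalities \cite{He}; for \eqref{eq:ge}, the resulting
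iteration is a relaxed Douglas--Rachford method \cite{LM}. We also keep
from \cite{Levy,W22} the plan of solving the linearized problem first.
Our contribution is to combine these tools so that the intermediate steps
described above can be omitted.

Section~\ref{sec:notation} contains the notation and the fixed-point
lemma. The main theorem is proved in Section~\ref{sec:ge}, and
Section~\ref{sec:qge} checks that it includes \eqref{eq:qge}. For
applications, see \cite[Section~5]{W22}.

\section{Notation and a fixed-point lemma}\label{sec:notation}

All spaces are real. We write $\ip{\cdot}{\cdot}$ for the inner product of
$Y$ and $\ball_r(x)$ for the closed ball of radius $r\ge0$ around $x$.
In \cite{W22}, $A$ and $B$ take values in the dual of $Y$. We compose them
with the inverse of the Riesz map and let them take values in $Y$; this
changes neither the solutions, nor the constants, nor the resolvent.
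Directional derivatives are limits in norm,
$G'(x;h)=\lim_{t\searrow0}(G(x+th)-G(x))/t$.

For a map $G$ and two points $x_1,x_2$, we abbreviate
\[
  \Delta x := x_2-x_1,\qquad \Delta G := G(x_2)-G(x_1).
\]
An inequality between such increments \emph{holds on $D$} if it is true
for all $x_1,x_2\in D$. A map $j\colon Y\to Y$ is \emph{firmly
nonexpansive} if
\begin{equation}\label{eq:firm}
  \ip{\Delta j}{\Delta x-\Delta j}\ge0 \quad\text{on } Y.
\end{equation}
Such a map is $1$-Lipschitz. If $B(\cdot,u)\colon Y\mto Y$ is maximally
monotone, then $J_B(\cdot,u):=(\id+B(\cdot,u))^{-1}$ is a firmly
nonexpansive map defined on all of $Y$, see \cite[Chapter~23]{BC}, and
\begin{equation}\label{eq:resolvent}
  \xi\in B(z,u) \iff z=J_B(z+\xi,u).
\end{equation}
We use nothing else about monotone operators.

The following lemma passes a ball from the range of one map to the range
of another.

\begin{lemma}\label{lem:balls}
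Let $D\subset Y$, let $E,F\colon D\to Y$ be $L$-Lipschitz, and suppose that
\[
  \ip{\Delta E}{\Delta F}\ge\alpha\norm{\Delta x}^2 \quad\text{on } D,
\]
where $0<\alpha\le L^2$. Then $E$ and $F$ are injective. Moreover, with
$\kappa:=\alpha/(2L^2)$, we have for all $x_0\in D$ and $s\ge0$
\[
  \ball_s(E(x_0))\subset E(D)
  \quad\Longrightarrow\quad
  \ball_{\kappa s}(F(x_0))\subset F(D).
\]
\end{lemma}

\begin{proof}
Injectivity is immediate. For $\tau:=\alpha/L^2=2\kappa$ we have
\[
  \norm{\Delta E-\tau\Delta F}^2
  \le \norm{\Delta E}^2-\tau^2L^2\norm{\Delta x}^2
  \le (1-\tau^2)\norm{\Delta E}^2
  \le (1-\tau\kappa)^2\norm{\Delta E}^2 .
\]
Let $w\in\ball_{\kappa s}(F(x_0))$. By this estimate, the map
\[
  v\mapsto v-\tau\bigl(F(E^{-1}(v))-w\bigr)
\]
is Lipschitz on $\ball_s(E(x_0))$ with constant $1-\tau\kappa<1$. It moves
the center by $\tau\norm{F(x_0)-w}\le\tau\kappa s$, so it maps the ball
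into itself. Its fixed point $v$ satisfies $F(E^{-1}(v))=w$.
\end{proof}

\section{Generalized equations}\label{sec:ge}

It takes no extra effort to treat
\begin{equation}\label{eq:P}
  0\in A(y,u)+B(P(y,u),u).
\end{equation}
The choice $P(y,u)=y$ gives \eqref{eq:ge}, and $P(y,u)=y-\Phi(y,u)$ gives
\eqref{eq:qge}.

\subsection{Local solvability}

\begin{assumption}[Standing assumptions]\label{asm:standing}
The pair $(y^*,u^*)$ solves \eqref{eq:P}, $\UU$ is a neighborhood of $u^*$,
$\varepsilon>0$, and $A,P\colon\ball_\varepsilon(y^*)\times\UU\to Y$.
There are constants $0<\alpha\le\mu_A\le L_A$ and $L_P>0$ such that the
following holds for every $u\in\UU$.
\begin{enumerate}[label=(\roman*)]
\item
  On $\ball_\varepsilon(y^*)$, the map $a=A(\cdot,u)$ satisfies
  \begin{equation}\label{eq:a}
    \ip{\Delta a}{\Delta x}\ge\mu_A\norm{\Delta x}^2,
    \qquad
    \norm{\Delta a}\le L_A\norm{\Delta x}.
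  \end{equation}
\item
  The operator $B(\cdot,u)\colon Y\mto Y$ is maximally monotone.
\item
  On $\ball_\varepsilon(y^*)$, the map $p=P(\cdot,u)$ satisfies
  \begin{equation}\label{eq:p}
    \ip{\Delta p}{\Delta x}\ge0,
    \qquad
    \norm{\Delta p}\le L_P\norm{\Delta x},
    \qquad
    \ip{\Delta a}{\Delta p}\ge\alpha\norm{\Delta x}^2.
  \end{equation}
\end{enumerate}
\end{assumption}

For $P(y,u)=y$, condition (iii) holds automatically with $L_P=1$ and
$\alpha=\mu_A$. From now on, we fix
\[
  L:=1+L_A+2L_P,\qquad \kappa:=\alpha/(2L^2).
\]
We show that a point with a small residual is close to a solution.

\begin{proposition}\label{prop:solve}
Let $a,p\colon D\to Y$ satisfy \eqref{eq:a} and \eqref{eq:p} on a set
$D\subset Y$, and let $j\colon Y\to Y$ be firmly nonexpansive. Then the
residual
\[
  F:=p-j\circ(p-a)
\]
has at most one zero in $D$. If $x_0\in D$,
$r:=\kappa^{-2}\norm{F(x_0)}$ and $\ball_r(x_0)\subset D$, then $F$ has a
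zero in $\ball_r(x_0)$.
\end{proposition}

\begin{proof}
Set $E:=p+a$. The maps $\id$, $E$ and $F$ are $L$-Lipschitz. Since
$j\circ(p-a)=p-F$, inequality \eqref{eq:firm} gives
\[
  0\le\ip{\Delta p-\Delta F}{\Delta F-\Delta a}
  =\ip{\Delta E}{\Delta F}-\ip{\Delta a}{\Delta p}-\norm{\Delta F}^2 .
\]
Together with \eqref{eq:a} and \eqref{eq:p}, we obtain on $D$
\[
  \ip{\Delta x}{\Delta E}\ge\alpha\norm{\Delta x}^2
  \qquad\text{and}\qquad
  \ip{\Delta E}{\Delta F}\ge\alpha\norm{\Delta x}^2 .
\]
In particular, $F$ is injective. We apply Lemma~\ref{lem:balls} on the set
$\ball_r(x_0)$, first to the pair $(\id,E)$ and then to the pair $(E,F)$.
This yields, in turn,
\[
  \ball_{\kappa r}(E(x_0))\subset E(\ball_r(x_0)),
  \qquad
  0\in\ball_{\kappa^2r}(F(x_0))\subset F(\ball_r(x_0)).
  \qedhere
\]
\end{proof}

For $a=A(\cdot,u)$, $p=P(\cdot,u)$ and $j=J_B(\cdot,u)$, the zeros of $F$
are the solutions of \eqref{eq:P}, see \eqref{eq:resolvent}. Hence, for
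every $u\in\UU$, there is at most one solution in
$\ball_\varepsilon(y^*)$. We call it $S(u)$ whenever it exists. In
particular, $S(u^*)=y^*$.

\subsection{Directional differentiability}

We put
\[
  z^*:=P(y^*,u^*),\qquad \xi^*:=-A(y^*,u^*),\qquad q^*:=z^*+\xi^*,
\]
so that $z^*=J_B(q^*,u^*)$ by \eqref{eq:resolvent}.

\begin{assumption}[Differentiability assumptions]\label{asm:diff}
The maps $A$ and $P$ are directionally differentiable at $(y^*,u^*)$, and
$J_B$ is directionally differentiable at $(q^*,u^*)$.
\end{assumption}

As in \cite[(7)]{W22}, the linearization of $B$ is defined by
\begin{equation}\label{eq:DB}
  DB(z^*,u^*\mid\xi^*)(d,h)
  :=\{\,k-d \;:\; k\in Y,\ d=J_B'(q^*,u^*;k,h)\,\}.
\end{equation}
This is the proto-derivative of $B$ \cite[Lemma~16]{W22}, but we only need
the definition.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:standing} and~\ref{asm:diff} hold and let
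$h\in U$. Then
\begin{equation}\label{eq:lin}
  0\in A'(y^*,u^*;\delta,h)
  +DB(z^*,u^*\mid\xi^*)\bigl(P'(y^*,u^*;\delta,h),h\bigr)
\end{equation}
has exactly one solution $\delta\in Y$. For all sufficiently small
$t\ge0$, problem \eqref{eq:P} with $u=u^*+th$ has exactly one solution
$S(u^*+th)$ in $\ball_\varepsilon(y^*)$, and
\[
  \frac{S(u^*+th)-y^*}{t}\to\delta \quad\text{in $Y$ as } t\searrow0.
\]
\end{theorem}

For $P(y,u)=y$, the conditions on $P$ are void and \eqref{eq:lin} reads
\[
  0\in A'(y^*,u^*;\delta,h)+DB(y^*,u^*\mid\xi^*)(\delta,h).
\]
This case is \cite[Theorem~12]{W22}.

\begin{proof}
Let $t>0$ be so small that $u_t:=u^*+th\in\UU$. For
$x\in D_t:=\ball_{\varepsilon/t}(0)$ and $k\in Y$, define
\begin{gather*}
  a_t(x):=\frac{A(y^*+tx,u_t)+\xi^*}{t},
  \qquad
  p_t(x):=\frac{P(y^*+tx,u_t)-z^*}{t},
  \\
  j_t(k):=\frac{J_B(q^*+tk,u_t)-z^*}{t}.
\end{gather*}
By Assumption~\ref{asm:diff}, these maps converge pointwise on $D_0:=Y$ to
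\[
  a_0:=A'(y^*,u^*;\cdot,h),\qquad
  p_0:=P'(y^*,u^*;\cdot,h),\qquad
  j_0:=J_B'(q^*,u^*;\cdot,h).
\]
The inequalities \eqref{eq:firm}, \eqref{eq:a} and \eqref{eq:p} are
unchanged if all increments are divided by $t$, and they pass to pointwise
limits. Thus, Proposition~\ref{prop:solve} applies to
\[
  F_t:=p_t-j_t\circ(p_t-a_t)\colon D_t\to Y
\]
for all small $t\ge0$, always with the same $\kappa$.

By \eqref{eq:DB}, the zeros of $F_0$ are the solutions of \eqref{eq:lin}.
Since $D_0=Y$, Proposition~\ref{prop:solve} shows that there is exactly one
such zero $\delta$. With $k:=p_0(\delta)-a_0(\delta)$, the
nonexpansiveness of $j_t$ gives
\begin{equation}\label{eq:defect}
  \begin{aligned}
  \norm{F_t(\delta)}
  &=\norm{F_t(\delta)-F_0(\delta)}\\
  &\le 2\norm{p_t(\delta)-p_0(\delta)}
     +\norm{a_t(\delta)-a_0(\delta)}
     +\norm{j_t(k)-j_0(k)}\to0
  \end{aligned}
\end{equation}
as $t\searrow0$. Hence $r_t:=\kappa^{-2}\norm{F_t(\delta)}\to0$, and
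$\ball_{r_t}(\delta)\subset D_t$ for small $t>0$. By
Proposition~\ref{prop:solve}, $F_t$ has a unique zero $x_t\in D_t$, and
$\norm{x_t-\delta}\le r_t\to0$. Finally, for $x\in D_t$ and $y=y^*+tx$ we
have
\[
  tF_t(x)=P(y,u_t)-J_B\bigl(P(y,u_t)-A(y,u_t),u_t\bigr).
\]
In view of \eqref{eq:resolvent}, this means that $S(u_t)$ exists and
equals $y^*+tx_t$.
\end{proof}

\begin{remark}
We add three observations on the proof.
\begin{enumerate}[label=(\roman*)]
\item
  It is quantitative. The distance of $(S(u^*+th)-y^*)/t$ from $\delta$ is
  at most $\kappa^{-2}$ times the sum in \eqref{eq:defect}, which involves
  the remainder of each of $P$, $A$ and $J_B$ in a single direction.
\item
  The step through $E$ in Proposition~\ref{prop:solve} is there because $F$
  need not be monotone, even if $p=\id$. In $Y=\R^2$, take
  $a(v,w)=(v+3w,w-3v)$ and $j(v,w)=(v,0)$. Then $F(v,w)=(v+3w,w)$, and
  $\ip{F(x)}{x}=-1$ at $x=(1,-1)$.
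\item
  The proof in \cite{W22} obtains $S(u^*+th)$ from \cite[Lemma~7]{W22},
  which asks that $t\mapsto J_B(q,u^*+th)$ be right-continuous at $0$ for
  every $q\in Y$. We have not used this property, and it does not follow
  from Assumptions~\ref{asm:standing} and~\ref{asm:diff}. For an example,
  take $Y=U=\R$, $A(y,u)=y-u$, $P(y,u)=y$ and $y^*=u^*=0$, and let
  $B(\cdot,u)$ be the normal cone map of $[-1,1]$ for $u=0$ and of $[-2,2]$
  otherwise.
\end{enumerate}
\end{remark}

\section{Quasi-generalized equations}\label{sec:qge}

It remains to see that the smallness conditions of \cite{W22} for
\eqref{eq:qge} imply \eqref{eq:p}.

\begin{assumption}\label{asm:small}
The pair $(y^*,u^*)$ solves \eqref{eq:qge}, and $A$ and $B$ satisfy
conditions (i) and (ii) of Assumption~\ref{asm:standing}. For every
$u\in\UU$, the map $\Phi(\cdot,u)\colon\ball_\varepsilon(y^*)\to Y$ is
Lipschitz with a constant $L_\Phi<\theta$ independent of $u$, where
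\begin{enumerate}[label=(\alph*)]
\item
  $\theta=\mu_A/L_A$, or
\item
  $\theta=2\sqrt{\mu_AL_A}/(\mu_A+L_A)$ and, for every $u\in\UU$, the map
  $A(\cdot,u)$ is the gradient of a Fr\'echet differentiable function on
  the interior of $\ball_\varepsilon(y^*)$.
\end{enumerate}
\end{assumption}

These are \cite[Assumptions~17 and~18]{W22}, except that we do not ask for
continuity of $\Phi$ at $(y^*,u^*)$. In both cases, $\theta$ is a lower
bound for the cosine of an angle. For (b), this is a known consequence of
the Baillon--Haddad theorem on open sets, cf.\ \cite[Theorem~2]{W22}. To be
self-contained, we include a proof, which uses the four-point argument of
\cite[Lemma~2.1]{WW}.

\begin{lemma}\label{lem:angle}
Let Assumption~\ref{asm:small} hold, let $u\in\UU$ and $a=A(\cdot,u)$. Then
\[
  \ip{\Delta a}{\Delta x}\ge\theta\norm{\Delta a}\norm{\Delta x}
  \quad\text{on }\ball_\varepsilon(y^*).
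\]
\end{lemma}

\begin{proof}
Case (a) is immediate from \eqref{eq:a}. In case (b), set
$\beta:=(L_A-\mu_A)/2$ and $G:=a-\frac12(L_A+\mu_A)\id$. On the interior
$O$ of the ball, $G$ is the gradient of some function $f$, and \eqref{eq:a}
gives $\abs{\ip{\Delta G}{\Delta x}}\le\beta\norm{\Delta x}^2$. By
integration along segments,
\[
  \omega(x,y):=f(y)-f(x)-\ip{G(x)}{y-x}
  \quad\text{satisfies}\quad
  \abs{\omega(x,y)}\le\tfrac\beta2\norm{y-x}^2
\]
for $x,y\in O$. If $\ball_{\norm{d}}(m)\subset O$ and $\norm{v}=\norm{d}$,
it follows that
\begin{align*}
  2\ip{G(m+d)-G(m-d)}{v}
  &=\omega(m+d,m-v)-\omega(m+d,m+v)\\
  &\quad+\omega(m-d,m+v)-\omega(m-d,m-v)\\
  &\le\beta\bigl(\norm{d+v}^2+\norm{d-v}^2\bigr)=4\beta\norm{d}^2 .
\end{align*}
Maximizing over $v$ gives $\norm{G(m+d)-G(m-d)}\le\beta\norm{2d}$. Every
segment in $O$ has a positive distance from the boundary, so it can be cut
into pieces to which this estimate applies. Hence
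$\norm{\Delta G}\le\beta\norm{\Delta x}$ on $O$ and, by continuity, on
$\ball_\varepsilon(y^*)$. Squaring and expanding, we arrive at
\[
  (\mu_A+L_A)\ip{\Delta a}{\Delta x}
  \ge\norm{\Delta a}^2+\mu_AL_A\norm{\Delta x}^2
  \ge2\sqrt{\mu_AL_A}\,\norm{\Delta a}\norm{\Delta x}.
  \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:qge}
Let Assumption~\ref{asm:small} hold, and set $z^*=y^*-\Phi(y^*,u^*)$ and
$\xi^*=-A(y^*,u^*)$. Suppose that $A$ and $\Phi$ are directionally
differentiable at $(y^*,u^*)$ and that $J_B$ is directionally
differentiable at $(z^*+\xi^*,u^*)$. Let $h\in U$. For all sufficiently
small $t\ge0$, problem \eqref{eq:qge} with $u=u^*+th$ has exactly one
solution $y_t\in\ball_\varepsilon(y^*)$. As $t\searrow0$, the quotient
$(y_t-y^*)/t$ converges in $Y$ to the unique solution $\delta$ of
\[
  0\in A'(y^*,u^*;\delta,h)
  +DB(z^*,u^*\mid\xi^*)\bigl(\delta-\Phi'(y^*,u^*;\delta,h),h\bigr).
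\]
\end{theorem}

\begin{proof}
Let $P(y,u):=y-\Phi(y,u)$, and write $a=A(\cdot,u)$ and $p=P(\cdot,u)$ for
$u\in\UU$. Since $L_\Phi<\theta\le1$, the map $p$ is monotone and
$2$-Lipschitz. Lemma~\ref{lem:angle} and
$\norm{\Delta a}\ge\mu_A\norm{\Delta x}$ yield
\[
  \ip{\Delta a}{\Delta p}
  \ge(\theta-L_\Phi)\norm{\Delta a}\norm{\Delta x}
  \ge(\theta-L_\Phi)\mu_A\norm{\Delta x}^2 .
\]
Thus \eqref{eq:p} holds with $L_P=2$ and $\alpha=(\theta-L_\Phi)\mu_A$, and
Theorem~\ref{thm:main} applies.
\end{proof}

Since $y_t\to y^*$, the radius $\varepsilon$ in the conclusion may be
replaced by any smaller positive radius. Theorem~\ref{thm:qge} therefore
contains the differentiability theorems of both Section~4.1 and
Section~4.2 of \cite{W22}.

\end{document}
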